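# OPTIMAL SAMPLE COMPLEXITY OF TWO-STAGE STOCHASTIC PROGRAMS WITH CONVEX QUADRATIC, POSSIBLY INCOMPLETE, RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex two-stage quadratic stochastic programs with a compact first-stage set in $\mathbb R^n$ and nonnegative recourse cost. All second-stage data may be random, and the second stage may be infeasible. Suppose that some optimal decision has recourse cost at most a known number $B$ almost surely, and put $\varepsilon_N=(n+\log(1/\delta))/N$. From $N$ independent samples and two convex programs we compute a decision with the following properties, at confidence $1-\delta$. Its recourse is infeasible or costs more than $B$ with probability $O(\varepsilon_N)$. Its objective value, with the recourse cost capped at $B$, exceeds the optimal value by $O(B\sqrt{\varepsilon_N})$, and by only $O(B\varepsilon_N)$ if the second-stage objective is nonnegative on the whole space. The constants are absolute, and all three rates are optimal. Ordinary sample average approximation has no such guarantee. If the second-stage Hessian may have one negative eigenvalue, no method has one.

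## 1. Introduction

The distribution in a stochastic program is rarely known, so decisions are computed from an approximation, usually a sample. Stability theory and the theory of sample average approximation (SAA) estimate the resulting loss [17, 18]. Their estimates typically assume that recourse is always possible, and they contain Lipschitz constants or growth functions. When the recourse matrix is random, these hypotheses can fail and these quantities can be arbitrarily bad. We ask what can be guaranteed without them.

We consider the problem

$$\min\{f_0(x)+Q(x,P):x\in X\},\qquad f_0(x)=\tfrac12x^TGx+c^Tx,\quad Q(x,P)=\int_\Xi\Phi(x,\xi)P(d\xi),\tag{1}$$

where $X\subset\mathbb R^n$ and

$$\Phi(x,\xi)=\inf_{z\in\mathbb R^m}\{q(z,\xi):W(\xi)z\le h(\xi)-T(\xi)x\},\qquad q(z,\xi)=\tfrac12z^TH(\xi)z+u(\xi)^Tz+r(\xi).\tag{2}$$

Problem (2) has $l$ constraints, its data are Borel functions of $\xi$, and $\inf\emptyset=+\infty$. The optimal value of (1) is denoted by $\vartheta(P)$.

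Our starting point is the work of Chen and Han [7]. They allow an indefinite random $H$, and assume a fixed $W$, complete recourse and bounded second-stage feasible sets. They study stability in the third-order Fortet–Mourier metric, controlling solutions through a growth function. Under an exponential moment condition, they also give exponential convergence of SAA optimal values, with problem-dependent constants.

For incomplete recourse, the known feasibility bounds for SAA depend on the size of the second stage [6], on a chain structure of the feasible sets [13], or on their Vapnik–Chervonenkis dimension [11]. The scenario approach [4, 5] bounds the infeasibility probability by a multiple of

$$\varepsilon_N=\frac{n+\log(1/\delta)}N$$

at confidence $1-\delta$, but its objective is not an unknown expectation.

For everywhere finite costs, the closest results concern bounded exp-concave losses. Rates within a logarithmic factor of $\varepsilon_N$ are known for SAA under a Lipschitz condition [14] and for sequential methods [10]. The logarithm has been removed under a further condition on the gradients [15], and for Gibbs estimators in regression [2]. These results do not cover infeasible scenarios.

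Our main result, Theorem 2, controls feasibility and expected cost together. It requires convexity, nonnegative recourse costs, and a bound $B$ on the recourse cost of one optimal decision. Nothing in it depends on $l$, $m$, Hoffman constants, the diameter of $X$, or growth of the objective. With the lower bounds of Section 5, it gives the following optimal worst-case rates, where recourse costs are capped at $B$.

| Second-stage objective | Infeasibility probability | Excess capped cost |
|---|---|---|
| nonnegative on $\mathbb R^m$ | $\Theta(\varepsilon_N)$ | $\Theta(B\varepsilon_N)$ |
| convex, including linear | $\Theta(\varepsilon_N)$ | $\Theta(B\sqrt{\varepsilon_N})$ |

The method solves an SAA problem, rounds up the average cost of each block of scenarios, and returns the least-norm decision within these budgets. Its analysis borrows the use of Helly's theorem from [4] and compression with side information from [12]. The additional idea is to compress to whole blocks and their rounded budgets. A permutation argument shows that these budgets are cheap to describe, which avoids logarithmic factors.

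Section 2 collects properties of the recourse function. Section 3 gives a stability estimate without a growth function. Section 4 contains the convergence theorems, Section 5 proves their sharpness, and Section 6 concludes.

## 2. Structure of two-stage programs with convex quadratic recourse

Fix $B>0$. Each result below specifies which of the following assumptions it uses.

**(A1)** $X$ is nonempty, compact and convex, $G$ and all $H(\xi)$ are symmetric positive semidefinite, and $\Phi\ge0$ on $X\times\Xi$.

**(A2)** $q(z,\xi)\ge0$ for all $z\in\mathbb R^m$ and $\xi\in\Xi$.

**(A3)** Problem (1) has an optimal solution $x^*$ with $\Phi(x^*,\xi)\le B$ almost surely.

**(A4)** $\Phi\le B$ on $X\times\Xi$.

We assess a decision by

$$p(x)=P\{\Phi(x,\xi)>B\},\qquad J(x)=f_0(x)+E\,\bar\Phi(x,\xi),\qquad\text{where }\bar\Phi=\min\{\Phi,B\}.$$

**Remark 1.** The number $p(x)$ bounds the probability that (2) is infeasible. Under (A3), $J(x^*)=\vartheta(P)$. Under (A4), $p=0$ and $J$ is the objective of (1). Without (A4), any sampling method can return decisions whose true objective is $+\infty$, by Theorem 5(iii). This is why two criteria are used.

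The term $r$ only fixes the zero level of the cost. If $H$ is positive definite, (A2) holds with $r=\frac12u^TH^{-1}u$. Then $B$ bounds the cost above the unconstrained minimum.

**Proposition 1.** *Under (A1), $\Phi$ is Borel, $\Phi(\cdot,\xi)$ is convex and lower semicontinuous on $X$, and its finite values are attained.*

*Suppose also (A2), and suppress $\xi$. Let $x,y\in X$ satisfy $\Phi(x),\Phi(y)\le B$, let $z_x,z_y$ be optimal in (2), and put $\Gamma=\frac12(z_x-z_y)^TH(z_x-z_y)$. Then, for $\theta\in[0,1]$,*

$$\Phi((1-\theta)x+\theta y)\le(1-\theta)\Phi(x)+\theta\Phi(y)-\theta(1-\theta)\Gamma,\qquad(\Phi(x)-\Phi(y))^2\le4B\Gamma.\tag{3}$$

*In particular,*

$$\Phi\Big(\frac{x+y}2\Big)\le\frac{\Phi(x)+\Phi(y)}2-\frac{(\Phi(x)-\Phi(y))^2}{16B}.\tag{4}$$

**Proof.** With the extra constraint $\|z\|\le k$, the value of (2) is lower semicontinuous jointly in $x$ and the data. Taking the infimum over $k\in\mathbb N$ shows that $\Phi$ is Borel. Convexity is preserved by partial minimization, and attainment is the Frank–Wolfe theorem.

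Let $x_j\to x$ in $X$ with $\Phi(x_j)\le\alpha$. The triples of first-stage decision, recourse decision and multiplier that satisfy the Karush–Kuhn–Tucker conditions form a finite union of polyhedra. Along a subsequence, the $x_j$ lie in the projection of one of them. Hoffman's error bound then provides bounded optimal solutions $z_j$. Any cluster point is feasible for $x$ and has cost at most $\alpha$. This proves lower semicontinuity.

The first inequality in (3) follows by evaluating $q$ at $(1-\theta)z_x+\theta z_y$. Under (A2), $q$ has an unconstrained minimizer $z_0$, and $\sqrt{q(z)}$ is the Euclidean norm of $(H^{1/2}(z-z_0)/\sqrt2,\sqrt{q(z_0)})$. Hence $|\sqrt{\Phi(x)}-\sqrt{\Phi(y)}|\le\sqrt\Gamma$. Multiplication by $\sqrt{\Phi(x)}+\sqrt{\Phi(y)}\le2\sqrt B$ gives the second inequality. ∎

We work with completed probability spaces, so the minimizers used below are measurable or can be chosen so [16, Chapter 14]. The next lemma is the support-constraint argument of [4].

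**Lemma 1.** *Let $C_0\subset\mathbb R^n$ be compact and convex, and let $C_1,\dots,C_k$ be closed and convex. Let $\phi:C_0\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and finite somewhere on $\bigcap_{i=0}^kC_i$. Let $y$ be its least-norm minimizer on this intersection. Then $y$ is also the least-norm minimizer on $C_0\cap\bigcap_{i\in I}C_i$ for some $I$ with $|I|\le n$.*

**Proof.** The set

$$L=\{x\in C_0:\phi(x)<\phi(y)\}\cup\{x\in C_0:\phi(x)\le\phi(y),\ \|x\|<\|y\|\}$$

is convex, and $L,C_1,\dots,C_k$ have no common point. By Helly's theorem, some subfamily of at most $n+1$ sets has no common point. It includes $L$, because the other sets contain $y$. ∎

## 3. Stability

We first show what (A2) yields for deterministic perturbations. The argument is the comparison of variance with excess cost that is familiar from exp-concave learning [14]. Let $d_H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance, and write $J_P$ for $J$ under $P$.

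**Theorem 1.** *Assume (A1), (A2) and (A4). Let $x$ and $x'$ solve (1) under $P$ and $P'$, respectively, and let $\Gamma(\xi)$ be defined for this pair as in Proposition 1. Then*

$$\int\Gamma\,d(P+P')\le[J_P(x')-\vartheta(P)]+[J_{P'}(x)-\vartheta(P')]\le8B\,d_H(P,P')^2.$$

**Proof.** Integrate the first inequality in (3), use optimality of $x$, and let $\theta\downarrow0$. This gives $J_P(x')-\vartheta(P)\ge\int\Gamma\,dP$. Adding the corresponding bound for $P'$ proves the left inequality.

Let $g$ be the middle expression and $\Delta=\Phi(x',\cdot)-\Phi(x,\cdot)$. By the Cauchy–Schwarz inequality and (3),

$$g=\int\Delta\,d(P-P')\le d_H(P,P')\Big(2\int\Delta^2\,d(P+P')\Big)^{1/2}\le d_H(P,P')\sqrt{8Bg}.\qquad∎$$

Thus the optimality gap is quadratic in the perturbation, however flat the objective is. An empirical measure is at maximal Hellinger distance from a nonatomic $P$, so sampling requires a different argument.

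## 4. Exponential convergence of rounded SAA

From now on, $C$ denotes absolute constants and $0<\delta\le1/2$. Put $f(x,\xi)=\Phi(x,\xi)$ if $\Phi(x,\xi)\le B$, and $f(x,\xi)=+\infty$ otherwise.

Split $N=3Kb$ independent samples from $P$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_{3K}$ of size $b$. For $x\in X$ define

$$F_k(x)=f_0(x)+\frac1b\sum_{i\in\mathcal B_k}f(x,\xi^i),\qquad D_k=\{x\in X:F_k(x)<\infty\},\qquad F=\frac1K\sum_{k=1}^KF_k.$$

The $F_k$ are convex and lower semicontinuous. Each $D_k$ is an intersection of level sets of $\Phi$, so it is closed and convex.

**Rounded SAA with mesh $\eta>0$.**

1. Let $\tilde x$ be the least-norm minimizer of $F$ on $\bigcap_{K<k\le2K}D_k$.
2. For $k\le K$, set $t_k=\eta\lceil F_k(\tilde x)/\eta\rceil$.
3. Return the least-norm point $\hat x$ among all $x\in X$ such that $F_k(x)\le t_k$ for every $k\le K$, and $x\in D_k$ for every $k>K$ with $\tilde x\in D_k$.

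The last problem is feasible because $\tilde x$ satisfies its constraints. With one recourse vector per scenario, both problems are convex quadratically constrained programs over $X$. We assume that they are solved exactly.

**Theorem 2.** *Assume (A1), and let $K\ge100n$. Take $\eta=2B/\sqrt b$ or, if (A2) holds, $\eta=64B/b$. Fix any $x^*\in X$ with $p(x^*)=0$. With probability at least $1-5e^{-K/16}$,*

$$p(\hat x)\le\frac3b,\qquad J(\hat x)\le J(x^*)+11\eta.\tag{5}$$

*Consequently, under (A1) and (A3), $N$ samples yield a decision that satisfies, with probability at least $1-\delta$,*

$$p(\hat x)\le C\varepsilon_N,\qquad J(\hat x)-\vartheta(P)\le\begin{cases}CB\varepsilon_N&\text{under (A2)},\\ CB\sqrt{\varepsilon_N}&\text{in general.}\end{cases}$$

**Proof.** Scale the costs so that $B=1$, and put $\lambda=1/(b\eta)\le1/2$. Almost surely $x^*$ belongs to every $D_k$, so the procedure is well defined.

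For $|w|\le1/2$ we have $e^w\le1+w+w^2$ and $e^{w-w^2}\le1+w$. Hence every random variable with $|\Delta|\le1$ satisfies

$$Ee^{\lambda(\Delta-E\Delta)}\le e^{\lambda^2E\Delta^2},\qquad Ee^{\lambda(E\Delta-\Delta)-\lambda^2\Delta^2}\le1.\tag{6}$$

*Step 1: feasibility.* A fixed $x$ belongs to $D_k$ with probability $\omega(x)=(1-p(x))^b$. A set of $K$ blocks has at most $(eK/n)^n\le e^{K/16}$ subsets of size at most $n$.

Condition on the first $K$ blocks. For $I\subset\{K+1,\dots,2K\}$ with $|I|\le n$, let $y_I$ be the least-norm minimizer of $F$ on $X\cap\bigcap_{k\in I}D_k$. It is independent of the other blocks in this group. By Lemma 1, $\tilde x$ is one of these points, and it belongs to all $K$ sets $D_k$ of the group. Therefore

$$\Pr\{\omega(\tilde x)<3/4\}\le e^{K/16}(3/4)^{K-n}\le e^{-K/16}.$$

Next condition on the first $2K$ blocks, and suppose that $\omega(\tilde x)\ge3/4$. By Hoeffding's inequality, except with probability $e^{-K/8}$, the point $\tilde x$ belongs to at least $K/2$ of the last $K$ sets $D_k$. Then so does $\hat x$.

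Let $C_0\subset X$ be the set defined by those constraints on $\hat x$ that come from the first $2K$ blocks. It is now fixed. For $I\subset\{2K+1,\dots,3K\}$ with $|I|\le n$, let $y'_I$ be the least-norm point of $C_0\cap\bigcap_{k\in I}D_k$, whenever this set is nonempty. Again, $\hat x$ is one of these points.

Given the blocks in $I$, a point $y'_I$ with $\omega(y'_I)<1/8$ belongs to at least $3K/8$ of the remaining sets with probability at most $e^{-K/8}$. Since $K/2-n\ge3K/8$, a union bound gives $\omega(\hat x)\ge1/8$, outside an event of total probability at most $3e^{-K/16}$. Thus $p(\hat x)\le(\log8)/b\le3/b$.

*Step 2: empirical second moments.* Put $s=F(x^*)-F(\tilde x)\ge0$ and

$$v(x)=\frac1{Kb}\sum_{i=1}^{Kb}\big(f(x,\xi^i)-f(x^*,\xi^i)\big)^2.$$

We claim that

$$\lambda\big(3v(\tilde x)+v(\hat x)\big)\le s/2+\eta.\tag{7}$$

For $\eta=2/\sqrt b$, this follows from $v(\tilde x),v(\hat x)\le1$ and $4\lambda=\eta$.

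In the other case, (A2) holds and $\lambda=1/64$. For $x\in\{\tilde x,\hat x\}$, the midpoint of $x$ and $x^*$ is feasible in the problem defining $\tilde x$. By (4),

$$F(\tilde x)\le\frac{F(x)+F(x^*)}2-\frac{v(x)}{16}.$$

Since $F(\hat x)\le F(\tilde x)+\eta$, we obtain $v(\tilde x)\le8s$ and $v(\hat x)\le8(s+\eta)$. This proves (7).

*Step 3: the gain $s$ is spread evenly over the blocks.* For $k\le K$ put

$$e_k=F_k(\tilde x)-F_k(x^*)+s,\qquad R=\frac1K\sum_{k\le K}\max\{e_k,0\}.$$

Since $\sum_ke_k=0$, we have $\sum_k|e_k|=2KR$. Let $\Delta_i=f(\tilde x,\xi^i)-f(x^*,\xi^i)$ for $i\le Kb$, and let $\bar\Delta$ be their average. Then $be_k=\sum_{i\in\mathcal B_k}(\Delta_i-\bar\Delta)$.

Apply an independent uniform permutation to the first $Kb$ scenarios. This preserves the law of the sample and leaves $\tilde x$, $s$ and $v(\tilde x)$ unchanged. Condition on the unpermuted sample. For each $L\subset\{1,\dots,K\}$, the quantity $b\sum_{k\in L}e_k$ is then a sum of $|L|b$ draws without replacement from the numbers $\Delta_i-\bar\Delta$.

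The moment generating function of such a sum is at most that for draws with replacement [9, Theorem 4]. By (6), its value at $\lambda$ is at most $\exp(\lambda^2Kb\,v(\tilde x))$. As $KR=\max_L\sum_{k\in L}e_k$, it follows that

$$E\exp\big(\lambda bKR-\lambda^2Kb\,v(\tilde x)\big)\le2^K.$$

By Markov's inequality, except with probability $e^{-K}$,

$$R\le\lambda v(\tilde x)+2\eta.\tag{8}$$

*Step 4: compression.* A *code* $\gamma$ consists of a set $I\subset\{1,\dots,3K\}$ with $|I|\le n$, together with an integer $j_k$ for each $k\in I$ with $k\le K$. Write $|\gamma|=\sum|j_k|$. Let $y_\gamma$ be the least-norm point of $X$ satisfying

$$F_k(x)\le\eta\big(\lceil F_k(x^*)/\eta\rceil+j_k\big)\quad(k\in I,\ k\le K),\qquad x\in D_k\quad(k\in I,\ k>K).$$

If there is no such point, put $y_\gamma=x^*$. For a fixed code, $y_\gamma$ depends only on the blocks in $I$. Since $\sum_{j\in\mathbb Z}e^{-|j|}<e$,

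$$\sum_\gamma e^{-|\gamma|}\le(3eK/n)^ne^n\le e^K.$$

Put $\Delta_\gamma=\bar\Phi(y_\gamma,\cdot)-\bar\Phi(x^*,\cdot)$. Condition on the blocks in $I$, apply the second inequality in (6) to the other scenarios, and take a union bound over the codes. Except with probability $e^{-K}$, every code satisfies

$$\sum_{k\le K,\ k\notin I}\ \sum_{i\in\mathcal B_k}\Big[\lambda\Big(\int\Delta_\gamma\,dP-\Delta_\gamma(\xi^i)\Big)-\lambda^2\Delta_\gamma(\xi^i)^2\Big]\le|\gamma|+2K.\tag{9}$$

By Lemma 1, $\hat x=y_\gamma$ for a code with $j_k=\lceil F_k(\tilde x)/\eta\rceil-\lceil F_k(x^*)/\eta\rceil$. For this code, $\eta|j_k|\le|e_k|+s+\eta$. Hence

$$\frac{\eta|\gamma|}K\le2R+\frac{s+\eta}{100}.\tag{10}$$

Let $\mu=J(\hat x)-J(x^*)$, and let $\rho\in[0.99,1]$ be the fraction of the first $K$ blocks that lie outside $I$. On the first $K$ blocks, $f$ and $\bar\Phi$ agree at both $\hat x$ and $x^*$. Thus, for $k\le K$,

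$$\frac1b\sum_{i\in\mathcal B_k}\Big(\int\Delta_\gamma\,dP-\Delta_\gamma(\xi^i)\Big)=\mu-\big(F_k(\hat x)-F_k(x^*)\big)\ge\mu+s-e_k-\eta.$$

Dividing (9) by $\lambda bK=K/\eta$ now gives

$$\rho(\mu+s)\le R+\lambda v(\hat x)+\frac{\eta|\gamma|}K+3\eta.$$

Inserting (10), (8) and (7), we obtain

$$\rho\mu\le-0.98s+\lambda\big(3v(\tilde x)+v(\hat x)\big)+9.01\eta\le-0.48s+10.01\eta.\tag{11}$$

In particular $\mu\le11\eta$. The failure probabilities sum to at most $5e^{-K/16}$, which proves (5).

For the last assertion, take $K=\lceil100n+16\log(5/\delta)\rceil$ and $b=\lfloor N/(3K)\rfloor$. If $N<3K$, any minimizer of $f_0$ on $X$ satisfies the asserted bounds. ∎

The negative term in (11) also controls the optimal value of ordinary SAA,

$$\vartheta_N=\min_{x\in X}\Big\{f_0(x)+\frac1N\sum_{i=1}^N\Phi(x,\xi^i)\Big\}.\tag{12}$$

This gives a counterpart of [7, Theorem 7] with absolute constants, in which the dimension enters only at order $1/N$.

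**Theorem 3.** *Under (A1), (A2) and (A4), with probability at least $1-\delta$,*

$$|\vartheta_N-\vartheta(P)|\le CB\Big(\sqrt{\frac{\log(1/\delta)}N}+\varepsilon_N\Big).$$

**Proof.** An optimal $x^*$ exists by Proposition 1 and Fatou's lemma. Let $K=\lceil100n+\log(4/\delta)\rceil$. We may assume $N\ge K$, since the error never exceeds $B$. Put $b=\lfloor N/K\rfloor$. Keeping only $Kb$ scenarios changes (12) by at most $BK/N$.

All $D_k$ equal $X$, so the resulting SAA value is $F(\tilde x)=F(x^*)-s$. Also $\mu\ge0$. Inequality (11) holds except with probability $2e^{-K}\le\delta/2$, and it gives $0\le s\le21\eta$ with $\eta=64B/b$. Finally, apply Hoeffding's inequality to $F(x^*)-\vartheta(P)$. ∎

We next remove (A3). The price is computational, since the rule below solves $2^{O(n+\log(1/\delta))}$ convex programs. Its selection step adapts Audibert's star algorithm [1].

**Theorem 4.** *Assume (A1), and let $0<\varepsilon\le1/8$. There is a rule using at most $C(n+\log(1/\delta))/\varepsilon$ samples with the following property. For every $P$ and every fixed $x^*\in X$ with $p(x^*)\le\varepsilon$, its output $w$ satisfies, with probability at least $1-\delta$,*

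$$p(w)\le C\varepsilon,\qquad J(w)-J(x^*)\le\begin{cases}CB\varepsilon&\text{under (A2)},\\CB\sqrt\varepsilon&\text{in general.}\end{cases}$$

**Proof.** Let $B=1$, $K=\lceil100n+16\log(10/\delta)\rceil$ and $b=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$. Draw $6K$ blocks. Run rounded SAA on every subfamily of $3K$ blocks for which it is defined. The outputs form a list $Y$ with $|Y|\le2^{6K}$.

Call block $k$ clean if $x^*\in D_k$. Each block is clean with probability at least $3/4$, so at least $3K$ are clean except with probability $e^{-3K/4}$. Given which blocks are clean, their scenarios are independent with law $P'=P(\,\cdot\mid\Phi(x^*,\cdot)\le1)$. The total variation distance between $P$ and $P'$ is at most $\varepsilon$. Apply Theorem 2 under $P'$ to the first $3K$ clean blocks. Except with further probability $5e^{-K/16}$, it gives $y^\circ\in Y$ with

$$p(y^\circ)\le25\varepsilon,\qquad J(y^\circ)\le J(x^*)+11\eta+2\varepsilon.$$

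Draw $N'=\lceil K/\varepsilon\rceil$ new samples. Let $\hat p$ and $\hat J$ be the corresponding empirical versions of $p$ and $J$. Let $\hat d(x,y)$ be the empirical $L^2$ distance between $\bar\Phi(x,\cdot)$ and $\bar\Phi(y,\cdot)$. By Chernoff's bounds, except with probability $2e^{-K}$,

$$\hat p\le2p+6\varepsilon\quad\text{and}\quad p\le2\hat p+12\varepsilon\quad\text{on }Y.$$

Thus $Y_0=\{y\in Y:\hat p(y)\le56\varepsilon\}$ contains $y^\circ$. By convexity, $p$ and $\hat p$ are at most $C\varepsilon$ on every segment with endpoints in $Y_0$. Let $y_1$ minimize $\hat J$ on $Y_0$. (If $Y_0$ is empty, the rule returns any point of $X$.)

Without (A2), return $y_1$. Hoeffding's inequality and a union bound over $Y$ give $J(y_1)\le J(y^\circ)+C\sqrt\varepsilon$, except with probability $e^{-K}$.

Under (A2), return $w=y_1+2^{-j}(y-y_1)$, where $y\in Y_0$ and the integer $j\ge0$ minimize $\hat J(w)+j\varepsilon$. Apply the second inequality in (6) with $\lambda=1/64$. Take a union bound over all pairs in $Y$ and all $j$, using the threshold $j+10K$. Except with probability $e^{-K}$,

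$$J(w)-J(y^\circ)\le\hat J(w)-\hat J(y^\circ)+\frac{\hat d(w,y^\circ)^2}{64}+0.64j\varepsilon+640\varepsilon.\tag{13}$$

Put $a=\hat J(y^\circ)-\hat J(w)-j\varepsilon\ge0$. Whenever $\hat p(x),\hat p(y)\le C\varepsilon$, inequality (4) gives

$$\hat J\Big(\frac{x+y}2\Big)\le\frac{\hat J(x)+\hat J(y)}2-\frac{\hat d(x,y)^2}{16}+C\varepsilon.$$

Compare $w$ with the candidates $(y_1+y^\circ)/2$ and $(y_1+w)/2$, whose indices are $1$ and $j+1$. Since $\hat J(y_1)\le\hat J(y^\circ)$, we obtain

$$\hat d(y_1,y^\circ)^2\le16a+C\varepsilon,\qquad\hat d(y_1,w)^2\le8(a+j\varepsilon)+C\varepsilon.$$

Hence $\hat d(w,y^\circ)^2\le48a+16j\varepsilon+C\varepsilon$. The right side of (13) is therefore at most $-a/4-0.11j\varepsilon+C\varepsilon\le C\varepsilon$. In either case the total failure probability is at most $9e^{-K/16}\le\delta$. ∎

**Remark 2.** Assume (A1) and (A2), and suppose that an optimal solution satisfies $E\Phi(x^*,\xi)^\alpha\le M^\alpha$ for known $M>0$ and $\alpha>1$. Choose $B=M\varepsilon^{-1/\alpha}$. Then $p(x^*)\le\varepsilon$, and Theorem 4 gives

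$$J(w)\le\vartheta(P)+CM\varepsilon^{1-1/\alpha}.$$

If the moment bound holds for every $x\in X$, removing the cap adds at most $M^\alpha B^{1-\alpha}=M\varepsilon^{1-1/\alpha}$. The true optimality gap then obeys the same bound, so exponential confidence requires no exponential moment.

## 5. Sharpness

The first result is a standard application of Assouad's method [19]. A *rule* is any possibly randomized map from $N$ samples to $X$. It may know everything about the problem except $P$.

**Theorem 5.** *Let $B=1$, $\delta\le1/16$ and $\varepsilon_N\le1$. For each statement below there is a family of instances, differing only in $P$, such that every rule satisfies the stated inequality with probability greater than $\delta$ on some member.*

*(i) (A1), (A2) and (A4) hold, and $J(\hat x)-\vartheta(P)\ge\varepsilon_N/1024$.*

*(ii) (A1) and (A4) hold, $H=0$, and $J(\hat x)-\vartheta(P)\ge\sqrt{\varepsilon_N}/128$.*

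*(iii) (A1)–(A3) hold, and (2) is infeasible at $\hat x$ with $P$-probability at least $\varepsilon_N/256$.*

**Proof.** Let $X=[-1,1]^n$ and $f_0=0$. If $n\ge\log(1/\delta)$, put $d=n$ and $a=1/(4N)$. Otherwise put $d=1$ and $a=\log(1/\delta)/(8N)$. In both cases $\varepsilon_N/16\le da\le1/4$.

Scenario $(j,\tau)$, where $j\le d$ and $\tau=\pm1$, imposes $z\ge(1-\tau x_j)/2$ on a scalar $z$. A null scenario imposes $z\ge0$. The distributions are indexed by $\sigma\in\{\pm1\}^d$.

For (i), take $q=z^2$, give each $(j,\sigma_j)$ mass $a$, and give the remaining mass to the null scenario. For (iii), add the constraint $z\le0$ to this model. For (ii), take $q=z$ and give $(j,\tau)$ mass $(1+\tau\sigma_j\sqrt{da})/(2d)$.

Let $V$ be the fraction of indices $j\le d$ with $\sigma_j\hat x_j\le0$. The losses in (i), (ii) and (iii) are at least $daV/4$, $\sqrt{da}\,V/2$ and $daV$, respectively.

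In each family, two distributions whose indices differ in one sign satisfy $\sum\sqrt{PP'}\ge1-a$. By the Cauchy–Schwarz inequality, their $N$-fold products satisfy $\sum\min\{P^N,P'^N\}\ge\frac12(1-a)^{2N}$. For uniform $\sigma$, this gives $EV\ge\frac14(1-a)^{2N}$.

In the first case $EV\ge1/8$, so $\Pr\{V\ge1/16\}\ge1/15>\delta$. In the second case $\Pr\{V=1\}>\frac14e^{-4aN}=\sqrt\delta/4\ge\delta$. Some fixed $\sigma$ does at least as badly as the average. ∎

The remaining examples use a version of the folding construction of Ben-Tal and Nemirovski [3]. A *digit set* consists of all integers in $[0,2^L)$ with prescribed binary digits in certain positions. For such a set $Z$, define

$$g_Z(t)=\max_{k\in Z}(2kt-k^2)=t^2-\operatorname{dist}(t,Z)^2.$$

**Lemma 2.** *The epigraph of $g_Z$ is the projection of a polyhedron with at most $L$ auxiliary variables and $2L+1$ inequalities.*

**Proof.** We use induction on the number of free digits. With none, $g_Z$ is affine.

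Otherwise, let $i$ be the highest free position and write $Z=Z'\cup(Z'+2^i)$. The digit set $Z'$ is symmetric and has diameter less than $2^i$. With $\beta=(\min Z+\max Z)/2$, we therefore have $Z=Z'\cup(2\beta-Z')$ and $\max Z'\le\beta$.

For $t'=\min\{t,2\beta-t\}$, it follows that $\operatorname{dist}(t,Z)=\operatorname{dist}(t',Z')$ and $t^2-t'^2=2\beta(t-t')$. All slopes of $g_{Z'}$ are at most $2\beta$. Consequently,

$$g_Z(t)=\min\{g_{Z'}(t')+2\beta(t-t'):t'\le t,\ t'\le2\beta-t\},$$

which adds one variable and two inequalities. ∎

Feldman [8] showed that empirical minimizers of bounded convex losses can fail already in dimension two. The next theorem realizes this phenomenon with a unique minimizer and a quadratic recourse problem of nearly linear size.

**Theorem 6.** *For every $N$ there is an instance with $n=2$ and $l,m=O(N\log 2N)$, satisfying (A1), (A2) and (A4) with $B=2$, such that for every sample of size $N$ the solution of (12) is unique and has optimality gap greater than $1/4$. In a variant satisfying (A1)–(A3), this solution has infeasibility probability at least $1/2$.*

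**Proof.** Let $A$ be a power of two with $N<A\le2N$. Put $U=A^{2N}$ and $\kappa=1/(4U^2)$. Let $\xi$ be uniform on $\{0,\dots,2N-1\}$. Let $Z_j$ consist of the integers in $[0,U)$ whose $j$th digit in base $A$ is zero. Define

$$X=\{0\le x_1\le U,\ x_1^2\le x_2\le U^2+1\},\qquad f_0(x)=\kappa x_2,$$

$$\Phi(x,j)=\min\{\kappa z_1^2+z_2^2:\ z_1=x_1-2NA^j,\ z_2\ge g_{Z_j}(x_1)+1-x_2\}.$$

By Lemma 2, this is a problem (2) of the stated size. Both terms of its optimal cost lie in $[0,1]$.

Let $k=\sum_{i\le N}A^{\xi^i}$. Its base-$A$ digits are the scenario counts. Without the terms $z_2^2$, the SAA objective is $\kappa(x_2+x_1^2-4kx_1)$ plus a constant, and its unique minimizer on $X$ is $(k,k^2)$. At this point, the optimal $z_2$ equals $0$ for every observed scenario and $1$ for every unobserved one. Hence $(k,k^2)$ is the unique solution of (12).

At least half of the scenarios are unobserved. Moving to $(k,k^2+1)$ therefore lowers the true objective by at least $1/2-\kappa>1/4$. For the variant, add the constraint $z_2=0$. ∎

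Finally, guarantees that depend only on $n$ and $B$ cannot extend to indefinite Hessians.

**Theorem 7.** *For every $N$ there is a model (1)–(2) with $n=1$, $l,m=O(N)$, $0\le\Phi\le5/4$ and a fixed Hessian with exactly one negative eigenvalue, with the following property. Every rule using $N$ samples has, for some $P$, optimality gap at least $1/8$ with probability at least $1/2$.*

**Proof.** Let $L=4N$, $X=[0,2^L-1]$, $f_0=0$ and $Z=X\cap\mathbb Z$. For $0\le j<L$ and $\tau\in\{0,1\}$, let $Z_{j,\tau}$ contain the elements of $Z$ whose $j$th binary digit is $\tau$.

In scenario $(j,\tau)$, minimize $\frac14+z_2-z_1^2$ subject to $z_1=x$, $z_2\ge g_Z(x)$ and $z_2\ge g_{Z_{j,\tau}}(x)+1$. Lemma 2 gives the stated size, and

$$\Phi(x,(j,\tau))=\tfrac14+\max\{-\operatorname{dist}(x,Z)^2,\ 1-\operatorname{dist}(x,Z_{j,\tau})^2\}\in[0,\tfrac54].$$

For $\sigma\in\{0,1\}^L$, let $P_\sigma$ be uniform on the pairs $(j,\sigma_j)$. The integer with digits $1-\sigma_j$ has expected cost $1/4$.

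Choose $\sigma$ uniformly, and let $k$ be an integer nearest to the output of the rule. At least $3N$ digits of $\sigma$ are unobserved. Given the sample and the output, they are independent fair bits. With probability at least $1/2$, at least half of them agree with the digits of $k$. Each corresponding scenario costs at least $1$, so the expected cost is at least $3/8$. Some fixed $\sigma$ does at least as badly as the average. ∎

## 6. Conclusions

For convex quadratic recourse with nonnegative cost, bounded by $B$ at an optimal decision, we have determined the worst-case sample complexity up to absolute constants. Infeasibility probability $\varepsilon$ and excess capped cost $B\varepsilon$ require, for small $\varepsilon$ and $\delta$, on the order of $(n+\log(1/\delta))/\varepsilon$ samples when the second-stage objective is nonnegative on the whole space. In the general convex case the order is $(n+\log(1/\delta))/\varepsilon^2$. Random and incomplete recourse do not increase these orders, and two convex programs attain them.

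Two questions remain open here. One is whether the guarantee of Theorem 4 can be obtained with polynomially many convex programs. The other is whether block rounding extends to multistage problems without relatively complete recourse.
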